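# Piecewise Heteroscedastic Noise Models Are Identifiable without Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A heteroscedastic noise model (HNM) lets the parents of a variable control both its location and its scale. Yin, Gao, Yu and Ji (2024) state that the causal graph of a multivariate HNM is identifiable when the means are nonlinear, the scales are piecewise and the noise is Gaussian. Existing general results for non-Gaussian HNMs need differentiable mechanisms and assume that a differential equation fails. We remove the Gaussian assumption and keep the conditions explicit. Nonlinear, piecewise analytic mechanisms identify the graph for all noise distributions with positive continuous densities, apart from one explicit family of mirror-symmetric mechanisms. The noise needs no derivatives, moments or symmetry, and the graph is unique among all HNMs with arbitrary measurable functions and arbitrary noise. If the noise densities are continuously differentiable, nonlinearity can be removed as well, and kinks are needed only on the transitive reduction of the graph. Counterexamples show what fails when a condition is omitted.

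## Introduction

Conditional independence relations determine a causal directed acyclic graph (DAG) only up to Markov equivalence. To orient the remaining edges from observational data, one restricts the structural equation model (SEM). Linear non-Gaussian models (Shimizu et al. 2006) and nonlinear additive noise models (Hoyer et al. 2008; Peters et al. 2014) are the standard examples. Both require the noise level of a variable to be the same for all values of its causes.

HNMs lift this requirement. Theorem 1 of Yin et al. (2024) gives three conditions for their identifiability: nonlinear means, piecewise scales and independent Gaussian noise. The first two concern the mechanisms and can be built into a neural network. The third fixes the shape of every conditional distribution. It is also imposed on the competing models, so the theorem does not exclude a different graph with non-Gaussian noise.

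We show that Gaussian noise is unnecessary on both sides. The main step is a regularity result: if a nonlinear mechanism can be reversed, then its noise density, assumed only to be continuous, must be real analytic. A break in the mechanism then leaves a singularity in the joint density, and we determine exactly when a backward model can reproduce it.

**Main Contributions:** 1) We prove that nonlinear piecewise HNMs on any number of variables are identifiable under arbitrary positive continuous noise densities (Theorem 1). The only exception comes from a bivariate family that we determine exactly (Proposition 1), and it does not occur in the networks of Yin et al. (Corollary 1). 2) For differentiable noise densities, we remove both the nonlinearity condition and the exception (Theorem 2). 3) We give counterexamples for the conditions, including an unidentifiable HNM with Gaussian noise and analytic nonlinear means.

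## Related works

For two variables with Gaussian conditionals, Khemakhem et al. (2021) and Bodik and Chavez-Demoulin (2023) describe the distributions that admit both directions. Yin et al. (2024) exclude these distributions through piecewise scales, and reach multivariate graphs by the conditioning argument of Peters et al. (2014). Chikahara (2026) separates the mean graph from the variance graph under similar conditions, again with Gaussian noise.

For general noise, Immer et al. (2023) and Strobl and Lasko (2023) derive a differential equation that a smooth reversible pair must satisfy. The multivariate theorems of Strobl and Lasko (2023) and Xia et al. (2026) assume that such an equation fails for suitable conditional distributions along every edge. This hypothesis involves the distribution of the cause or the backward model, so it cannot be read off the mechanisms. Xia et al. also treat bounded supports, which we do not. Table 1 compares these results with ours.

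| Result | # var. | Noise density | Mechanisms | Competing HNMs | Condition |
|---|---|---|---|---|---|
| Khemakhem et al. (2021) | Two | Gaussian | Smooth | Gaussian | Explicit |
| Immer et al. (2023) | Two | Smooth | Smooth | Smooth | Differential equation |
| Strobl and Lasko (2023); Xia et al. (2026) | Any | Smooth | Smooth | Smooth | Differential equation |
| Yin et al. (2024); Chikahara (2026) | Any | Gaussian | Nonlinear, piecewise | Gaussian | Explicit |
| **Theorem 1** | Any | Positive, continuous | Nonlinear, piecewise | All | Explicit |
| **Theorem 2** | Any | Positive, $C^1$ | Piecewise | All | Explicit |

*Table 1: Identifiability results for HNMs. "Smooth" stands for the differentiability that each result requires.*

Several of our tools have precedents. Differentiating the log-density goes back to Hoyer et al. (2008) and Zhang and Hyvärinen (2009). Our Lemma 1 is a weak form of the continuity equation used by Xi et al. (2025). Compatibility of conditional families is surveyed by Arnold, Castillo and Sarabia (2001), and Lajkó and Mészáros (2009) solve such problems almost everywhere for prescribed scale functions. Gaining smoothness by integrating a functional equation is a classical method (Járai 2005). In nonlinear independent component analysis, Manring and Huang (2026) use a contrast opposite to ours, with kinked source densities and an analytic mixing function.

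## Background and formulation

### Preliminaries

Let $X=(X_1,\dots,X_N)$, and let $\pi_n$ be the parent set of node $n$ in a DAG $\mathcal G$.

**Definition 1** (Heteroscedastic noise model). An HNM on $\mathcal G$ is a system
$$X_n=f_n(X_{\pi_n})+\sigma_n(X_{\pi_n})E_n,\qquad n=1,\dots,N,\tag{1}$$
with Borel functions $f_n$ and $\sigma_n>0$ and independent real random variables $E_n$. It is *regular* if all $f_n$ and $\log\sigma_n$ are locally bounded and every $E_n$ has a positive continuous density on $\mathbb R$.

**Slices:** For an edge $j\to n$, fix the values of the other parents of $n$. The resulting function $\theta(x)=(f(x),\log\sigma(x))$ of $x=x_j$ is a *slice* of the edge. The phrases "almost every slice" and "a non-null set of slices" refer to Lebesgue measure on the fixed values. If $j$ is the only parent, both refer to the unique slice. We identify functions that agree almost everywhere (a.e.). An edge is *active* if a non-null set of its slices is non-constant.

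### Problem statement

**Definition 2** (Identifiability). An HNM on $\mathcal G$ is *identifiable* if every HNM with the same distribution has a DAG that contains all directed edges of $\mathcal G$.

The competing HNM need not be regular. If it is causally minimal, meaning that the distribution is Markov to no proper subgraph of its DAG, then its DAG equals $\mathcal G$.

Yin et al. do not define the word "piecewise". We make both of their conditions on the mechanisms precise.

**Definition 3** (Breaks). A function $h$ on $\mathbb R$ is *piecewise $C^k$*, where $1\le k\le\infty$, if around every point $x_0$ there are $C^k$ functions $h^-,h^+$ with $h=h^-$ to the left of $x_0$ and $h=h^+$ to the right. *Piecewise analytic* is defined in the same way. For integers $0\le i\le k$, put
$$[h]_i(x_0)=(h^+-h^-)^{(i)}(x_0).$$
The point $x_0$ is a *break* if some $[h]_i(x_0)$ is nonzero. The least such $i$ is its *order*.

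Jumps have order 0 and kinks have order 1. Breaks form a locally finite set, and we always take the version of $h$ that is continuous away from them.

**Definition 4** (Nonlinear slices and folds). A slice is *nonlinear* if it is analytic on some open interval on which neither of the following holds:

- (a) $f+e\sigma$ is constant for some $e\in\mathbb R$;
- (b) $\sigma$ is constant and $1/f'$ is affine, that is, $f$ is affine or logarithmic.

A slice is a *fold* if it has exactly one break $x_0$ and, for some $\rho>0$, satisfies $\theta(x_0+s)=\theta(x_0-\rho s)$ for all $s>0$.

In case (a), a shift of the noise makes $f$ constant. In case (b), the equation is linear in $x$ or in the logarithm of an affine function of $x$.

### Proposed identifiable HNM

Call a noise variable *exceptional* if it is an affine image of a Gaussian variable, a Student $t$ variable, the logarithm of a gamma variable, or the logit of a beta variable.

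**Theorem 1** (Identifiability under continuous noise). *A regular HNM is identifiable if every edge $j\to n$ has a non-null set of slices that satisfy the following conditions: 1) the slice is nonlinear; 2) it is piecewise analytic with at least one break; 3) it is not a fold, or $E_n$ is not exceptional.*

Condition 3 holds for every noise distribution if the slice has two breaks, or has a jump, or if $\sigma$ is constant on an interval but not everywhere. It comes from the following exact description of the bivariate case.

**Proposition 1** (Reversible pairs). *Let $Y=f(X)+\sigma(X)E$ with $E$ independent of $X$. Suppose that $X$ has a locally bounded log-density, that $E$ has a positive continuous density, and that conditions 1 and 2 hold. Then an HNM $Y\to X$ with the same distribution exists if and only if, a.e.,*
$$\log p(x,y)=d_\pm+\beta y-\Psi\big(P_0(y)+c_\pm|x-x_0|^\nu P_1(y)\big),\tag{2}$$
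*where $\pm$ is the sign of $x-x_0$, $d_\pm\in\mathbb R$, $c_\pm>0$, $\nu\ge1$ is an integer, $P_1>0$ a.e., and:*

- *either $\Psi(t)=t$, or $\Psi(t)=\kappa\log t$ with $\kappa>0$ and $P_0>0$;*
- *either $P_0,P_1$ are polynomials of degree at most two and $\beta=0$, or both lie in the span of $1$ and $e^{\lambda y}$ for some $\lambda\neq0$.*

*In that case the slice is a fold and $E$ is exceptional.*

One derivative of the noise densities makes conditions 1 and 3 unnecessary. Recall that an edge $j\to n$ belongs to the *transitive reduction* of $\mathcal G$ if there is no other directed path from $j$ to $n$.

**Theorem 2** (Identifiability under differentiable noise). *Let $1\le k\le\infty$. A regular HNM is identifiable if: 1) all noise densities are $C^k$; 2) every edge is active and almost every slice is piecewise $C^k$; 3) every edge of the transitive reduction has a non-null set of slices with a break of order at most $k$.*

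Appendices A and B prove these three results.

**Comparison with the Gaussian theorem:** Read the piecewise condition of Yin et al. as requiring a break in each parent. Their theorem is then a special case of Theorem 2, which drops nonlinearity, replaces Gaussianity by differentiability and admits every competing HNM. Example 5 shows that their conclusion fails if each $\sigma_n$ is only required to have a break in some argument.

### Application to the network formulation

Yin et al. use the sigmoid function $s$ and set
$$f_n(x)=W_n^{(2)}s(W_n^{(1)}x),\qquad \sigma_n(x)=\mathrm{ReLU}(h_n(x))+e^{W_{n0}^{(3)}},\qquad h_n(x)=W_n^{(3)}s(W_n^{(1)}x).$$

**Corollary 1.** *Suppose that, for every edge $j\to n$, the function $f_n$ depends on $x_j$ and $h_n$ takes both signs on some line parallel to the $x_j$-axis. Then this model is identifiable for all positive continuous noise densities.*

*Proof.* The function $h_n$ takes both signs on an open set of such lines. By analyticity, $f_n$ is non-constant on almost all of them. Each of these slices is piecewise analytic. Its scale is constant on an interval but not everywhere, so it has a break and is not a fold. On that interval, (a) or (b) would force the analytic function $f$ to be affine on $\mathbb R$. This is impossible because $f$ is bounded and non-constant. ∎

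## Necessity of the conditions

**Example 1: Nonlinearity in Theorem 1.** Let $\bar a$ be the point of $[0,1]$ nearest to $a$, and put
$$\Delta(a,b)=|a-\bar a|+|\bar a-\bar b|+|\bar b-b|=|a-\bar a|+|b-\bar a|.$$
The density $p\propto(1+\Delta(x,y))^{-3}$ is a regular HNM with $f(x)=\bar x$, $\sigma(x)=1+|x-\bar x|$ and noise density $(1+|e|)^{-3}$. The slice has two breaks, yet $p$ is symmetric and therefore reversible.

The logarithm must be excluded too. The density $p\propto|x|^{-1}e^{-\Delta(\log|x|,y)}$ is a regular HNM $Y=\overline{\log|X|}+E$ with Laplace noise and four breaks. It also has the form $X=e^{\bar Y}E'$.

**Example 2: Folds.** For $p\propto\exp\{-\frac12[y^2+|x|(1+(y-1)^2)]\}$, the conditional law of $Y$ is Gaussian with $f=|x|/(1+|x|)$ and $\sigma=(1+|x|)^{-1/2}$. Conditions 1 and 2 of Theorem 1 hold, but $X$ given $Y$ is a Laplace scale family.

**Example 3: Positivity of the noise densities.** Take $f=x^3+2x$ and $\sigma=1+\max(x,0)$, which satisfy all three conditions of Theorem 1. Let $(X,Y)$ be uniform on $\{|x|<1,\ |y-f(x)|<\sigma(x)\}$. Both $f+\sigma$ and $f-\sigma$ increase, so all horizontal and vertical sections are intervals. Both directions are HNMs with uniform noise.

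**Example 4: The order of the break in Theorem 2.** For finite $k$, let $A(x)=|x|^k+\max(x,0)^k$. The symmetric density $p\propto e^{-(1+A(x))(1+A(y))}$ is a regular HNM with $f=0$ and $\sigma=(1+A)^{-1/k}$. Its break has order $k$. Both noise densities are $C^{k-1}$ with locally Lipschitz derivatives of order $k-1$. Thus this much smoothness cannot replace $C^k$.

**Example 5: Breaks, even under Gaussian noise.** Let $E_0,\dots,E_4$ be independent standard Gaussians. With $Q=1+T^2$, $a=3+Y_3^2$ and $h=1+Y_1^2+Y_2^2$, define
$$T=E_0,\quad Y_i=Q+\sqrt Q\,E_i\ \ (i=1,2),\quad Y_3=\frac1Q+\frac{E_3}{\sqrt Q},\quad Z=\frac{T\sqrt h}{Q\sqrt a}+\frac{E_4}{\sqrt{aQ}}.$$
Every mean is analytic and non-affine in each parent. The product of the scales is $a^{-1/2}$, and
$$\sum_{i=0}^4E_i^2=a(1+T^2)(1+Z^2)-2TZ\sqrt{ah}+h-1-2(Y_1+Y_2+Y_3).$$
The density is therefore symmetric in the root $T$ and the sink $Z$. Exchanging them gives a second Gaussian HNM with a different DAG.

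Now add a Gaussian root $C$, and replace each of the five variables $V$ by $C^2+(1+\max(C,0))V$. Every non-root scale then has a kink in $C$, and every mean is still non-affine in each parent. The symmetry persists.

## Conclusion

Breaks in the mechanisms identify an HNM without a parametric noise model. With nonlinearity, positive continuous noise densities suffice, up to the explicit family (2). With positive $C^1$ densities, kinks alone suffice. In both cases the graph is unique among all causally minimal HNMs.

## References

- Arnold, B. C.; Castillo, E.; Sarabia, J. M. 2001. Conditionally specified distributions: an introduction. *Statistical Science* 16, 249–274.
- Bodik, J.; Chavez-Demoulin, V. 2023. Identifiability of causal graphs under nonadditive conditionally parametric causal models. arXiv:2303.15376.
- Chikahara, Y. 2026. Moment matters: mean and variance causal graph discovery from heteroscedastic observational data. *KDD*. arXiv:2602.23602.
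- Hoyer, P.; Janzing, D.; Mooij, J.; Peters, J.; Schölkopf, B. 2008. Nonlinear causal discovery with additive noise models. *NeurIPS*.
- Immer, A.; Schultheiss, C.; Vogt, J.; Schölkopf, B.; Bühlmann, P.; Marx, A. 2023. On the identifiability and estimation of causal location-scale noise models. *ICML*.
- Járai, A. 2005. *Regularity Properties of Functional Equations in Several Variables*. Springer.
- Khemakhem, I.; Monti, R.; Leech, R.; Hyvärinen, A. 2021. Causal autoregressive flows. *AISTATS*.
- Lajkó, K.; Mészáros, F. 2009. Functional equations stemming from probability theory. *Tatra Mt. Math. Publ.* 44, 65–80.
- Manring, I.; Huang, K. 2026. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.
- Peters, J.; Mooij, J.; Janzing, D.; Schölkopf, B. 2014. Causal discovery with continuous additive noise models. *JMLR* 15.
- Shimizu, S.; Hoyer, P.; Hyvärinen, A.; Kerminen, A. 2006. A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
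- Strobl, E.; Lasko, T. 2023. Identifying patient-specific root causes with the heteroscedastic noise model. *Journal of Computational Science* 72.
- Xi, J.; Dance, H.; Orbanz, P.; Bloem-Reddy, B. 2025. Distinguishing cause from effect with causal velocity models. arXiv:2502.05122.
- Xia, X.; Chen, L.; Hu, Y.; Li, C. 2026. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.
- Yin, N.; Gao, T.; Yu, Y.; Ji, Q. 2024. Effective causal discovery under identifiable heteroscedastic noise model. *AAAI*. arXiv:2312.12844.
- Zhang, K.; Hyvärinen, A. 2009. On the identifiability of the post-nonlinear causal model. *UAI*.

## Appendix A. Identifiable bivariate HNM

The proof of Proposition 1 has three parts. We first show that a backward model forces the noise density to be analytic. We then show that there is only one break and that the backward model is a scale family around it. Finally, we solve the remaining equation by power series.

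Let $\theta=(f,\log\sigma)$ satisfy conditions 1 and 2 of Theorem 1. Let $\ell$ be the continuous log-density of $E$, and let $u$ be a locally bounded Borel function. Put
$$F(x,y)=u(x)+\ell(\xi(x,y)),\qquad \xi(x,y)=\frac{y-f(x)}{\sigma(x)}.\tag{3}$$
Throughout this appendix we assume that, for every $y$ in a set $\mathcal Y$ of full measure,
$$F(x,y)=v(y)+m\Big(\frac{x-g(y)}{\tau(y)}\Big)\quad\text{for a.e. }x,\tag{4}$$
where $\tau>0$ and $e^m$ is integrable. In Proposition 1, a backward HNM gives (4) for $F=\log p$. Indeed, an affine image of its noise law is a conditional law of $X$, so this noise has an a.e. positive density $e^m$. We never use integrability of $e^F$ over the plane.

**Fact 1.** *If $\ell((y-f_1)/\sigma_1)-\ell((y-f_2)/\sigma_2)$ is constant in $y$, then $(f_1,\sigma_1)=(f_2,\sigma_2)$.*

This holds because $f_1+\sigma_1E$ and $f_2+\sigma_2E$ then have the same law, and hence the same quantiles. If $\ell$ is analytic, it suffices that the difference be constant, or have zero derivative, on an uncountable set.

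Until regularity is established, derivatives are taken in the sense of distributions.

**Lemma 1.** *Let $J,K$ be open intervals such that $y\mapsto F(\cdot,y)$ is differentiable on $K$ as a family of distributions on $J$. For a.e. $y\in K$ there are numbers $\epsilon,\gamma$ and an affine function $V(x)$, with $(\epsilon,V)\ne0$, such that*
$$\epsilon F_y=VF_x+\gamma\quad\text{on }J.\tag{5}$$

*Proof.* The set $\{(y,g(y),\tau(y)):y\in\mathcal Y\cap K\}$ has only countably many isolated points. At any other point, choose $y_i\to y$ with $y_i\neq y$ and $(g,\tau)(y_i)\to(g,\tau)(y)$. By (4),
$$F(x,y_i)=F(x+\alpha_ix+\beta_i,\,y)+\gamma_i\quad\text{a.e.},\qquad \alpha_i,\beta_i\to0.$$
Let $\delta_i$ be the norm of $(y_i-y,\alpha_i,\beta_i)$. Along a subsequence, this vector divided by $\delta_i$ tends to a unit vector $(\epsilon,\alpha,\beta)$.

Take a test function $\phi$ on $J$ with integral zero. By a change of variables, $\int\phi(x)F(x+ax+b,y)\,dx$ is smooth in $(a,b)$ near $0$. Pair the displayed identity with $\phi$, subtract $\int\phi F(\cdot,y)$ and divide by $\delta_i$. In the limit,
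$$\langle\epsilon F_y-(\alpha x+\beta)F_x,\phi\rangle=0.$$
A distribution that annihilates all such $\phi$ is constant. ∎

**Lemma 2.** *The function $\ell$ is real analytic.*

*Proof.* Fix $e_0\in\mathbb R$. On the interval from Definition 4, $q=f+e_0\sigma$ is non-constant, and $\xi_x(x,q(x))=-q'(x)/\sigma(x)$. Choose a small subinterval $J$ on which $q'\ne0$, such that $\xi_x\ne0$ on $J\times K$ for $K=q(J)$. For each $y\in K$, the map $\xi(\cdot,y)$ is an analytic diffeomorphism of $J$ onto a neighborhood of $e_0$. By a change of variables, the distributions $\ell^{(i)}(\xi(\cdot,y))$ on $J$ depend smoothly on $y$ and obey the chain rule. Relation (5) becomes
$$D\,\ell'(\xi)=Vu'+\gamma,\qquad D=\epsilon\xi_y-V\xi_x.\tag{6}$$

**Step 1: we may assume that $D$ is never the zero function on $J$.** If $D\equiv0$ and $(\epsilon,V)\ne0$, then $\epsilon\ne0$ and $1/U(\cdot,y)$ is affine in $x$, where
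$$U=\xi_x/\xi_y=-f'-(y-f)\sigma'/\sigma.$$
Suppose that $1/U(\cdot,y_i)=V_i$ is affine for three distinct values $y_i$. Since $U$ is affine in $y$, there is $\lambda\ne0,1$ with
$$V_3\big(\lambda V_2+(1-\lambda)V_1\big)=V_1V_2.$$
If $V_1,V_2$ were linearly independent, we could write $V_3=aV_1+bV_2$. The coefficients of $V_1^2$ and $V_2^2$ would give $a=b=0$, which is impossible. Hence $U=W(y)/V_1(x)$ with $W$ affine and nonzero.

If $W(y_*)=0$ for some $y_*$, then $\xi(\cdot,y_*)$ is constant, which is case (a) of Definition 4. If $W$ is constant, we are in case (b). Either identity extends to the whole interval by analyticity, contrary to nonlinearity. So $D\equiv0$ is possible for at most two values of $y$. Shrink $J$, keeping $K=q(J)$, to avoid them.

**Step 2: a sufficient condition for analyticity at $e_0$.** Suppose that, for some $y\in K$, a nontrivial relation (6) has its right side analytic near $q^{-1}(y)$. On a punctured neighborhood of $e_0$, the derivative $\ell'$ is then a quotient of two functions analytic at $e_0$. A pole would make $\ell$ unbounded. The singularity is therefore removable, and the continuous function $\ell$ is analytic at $e_0$.

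**Step 3: such a relation exists.** The rank of the four distributions $F_y,\ xF_x,\ F_x,\ 1$ on $J$ is lower semicontinuous in $y$. By Lemma 1 it is at most three on a dense set, so a nontrivial relation exists for every $y\in K$.

Choose $y_1$ at which the rank is maximal. Select a basis among the four distributions at $y_1$, and test functions whose matrix of pairings with this basis is invertible. The same selection is a basis for $y$ near $y_1$. By Cramer's rule, there is a nontrivial relation near $y_1$ whose coefficients $\epsilon,V,\gamma$ are smooth in $y$.

If $V(\cdot,y_1)\equiv0$, Step 2 applies. Otherwise choose $x_1\in J$ with $V D\neq0$ at $(x_1,y_1)$. Near this point,
$$u'=A\,\ell'(\xi)+B,\qquad A=D/V,\quad B=-\gamma/V.$$
The left side does not depend on $y$. Differentiating at $y_1$ gives
$$A\xi_y\,\ell''(\xi)+A_y\,\ell'(\xi)+B_y=0 .$$
The coefficients are analytic in $x$, hence in $\xi$, and $A\xi_y\neq0$. Every distributional solution of a nonsingular linear ordinary differential equation with analytic coefficients is analytic. So $\ell'$ is analytic near $\xi(x_1,y_1)$, and therefore $u'$ is analytic near $x_1$. Step 2 now applies to a relation at $y=q(x_1)$. ∎

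**Lemma 3.** *The slice has exactly one break $x_0$ and is continuous there. The functions $u$ and $m$ are piecewise analytic. After a translation of $m$, its only break is $0$, and for a.e. $y$,*
$$F(x,y)=v(y)+m\big((x-x_0)\,r(y)\big)\qquad(x\ne x_0),\tag{7}$$
*where $r=1/\tau$ is not a.e. constant.*

*Proof.* **(i)** The pair $(g,\tau)$ is not constant on any uncountable subset of $\mathcal Y$. Otherwise, for $y,y'$ in that subset, $\ell(\xi(x,y))-\ell(\xi(x,y'))$ would be constant in $x$ away from the breaks. By Lemma 2 and Fact 1, $\theta$ would be constant and would have no break.

**(ii)** Lemma 1 now applies with $J=K=\mathbb R$. For some $y$, the relation has $V\neq0$. Otherwise $F_y=\ell'(\xi)/\sigma$ would be constant in $x$ for a.e. $y$, and Fact 1 would again make $\theta$ constant.

Fix such a relation. Let $\Sigma$ consist of the breaks of $\theta$ and the zero of $V$, if there is one. By (6), $u$ is analytic off $\Sigma$, and $u'$ extends meromorphically from each side of each point of $\Sigma$. Local boundedness of $u$ excludes poles. Hence $u$ is piecewise analytic, and by (4) so is $m$. If $\Sigma_m$ is the countable set of breaks of $m$, then the breaks of $F(\cdot,y)$ form the set
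$$g(y)+\tau(y)\Sigma_m\subseteq\Sigma\qquad(y\in\mathcal Y).\tag{8}$$

**(iii)** A break $x_0$ of $\theta$ is a break of $F(\cdot,y)$ for all but countably many $y$. Otherwise the one-sided analytic extensions would satisfy $u^++\ell(\xi^+)=u^-+\ell(\xi^-)$ on a fixed interval around $x_0$, for uncountably many $y$. Fact 1 would give $\theta^+=\theta^-$.

**(iv)** If $\theta$ had two breaks, then (iii) and (8) would confine $(g(y),\tau(y))$ to a countable set, contradicting (i). So there is one break $x_0$, and $|\Sigma|\le2$. If $\Sigma_m$ had two points, (8) would determine $(g,\tau)$, again contradicting (i). So $\Sigma_m$ is a single point, which we move to $0$. Then $g(y)=x_0$ for a.e. $y$, which is (7).

Letting $x\to x_0$ from both sides in (7) and using Fact 1 shows that $\theta$ is continuous at $x_0$. ∎

**Proof of Proposition 1.** By affine changes of $x$ and $y$, assume that $x_0=0$, $f(0)=0$ and $\sigma(0)=1$. Since $e^\ell$ is integrable, $\ell'$ takes both signs. Together with analyticity, this shows that $1,\ell',y\ell'$ are linearly independent. Let $\mathcal L$ be their span.

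**Step 1: at most one integer $i\ge1$ has $r^i\in\mathcal L$.** Suppose that $r^i,r^j\in\mathcal L$ with $i<j$. Then $r$ has a continuous, nonnegative, non-constant version, so $1,r^i,r^j$ are linearly independent. Choose $y_0$ with $\ell'(y_0)=0$. Then
$$r^i-r(y_0)^i=M\ell',\qquad r^j-r(y_0)^j=\widetilde M\ell'$$
for linearly independent affine functions $M,\widetilde M$. The left sides have the same sign, and $\ell'$ has isolated zeros, so $M\widetilde M\ge0$ everywhere. But a product of two linearly independent affine functions changes sign.

**Step 2: the recursion.** Work on either side of $0$ and put $s=|x|$. By (3) and (7),
$$F=\text{const}+\ell(y)+\sum_{i\ge1}F_i(y)s^i,\qquad F_i=m_ir^i\ \text{ a.e.},$$
where each $F_i$ is analytic on $\mathbb R$ and the $m_i$ are constants. By (3), $sF_s=(s\xi_s/\xi_y)F_y+su_s$. Expand $s\xi_s/\xi_y=\sum_{i\ge1}A_i(y)s^i$, where the $A_i$ are affine, and $su_s=\sum_{i\ge1}a_is^i$. Comparing coefficients gives
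$$iF_i=A_i\ell'+a_i+\sum_{j=1}^{i-1}A_{i-j}F_j'.\tag{9}$$
Since $e^m$ is integrable and $m$ is analytic on the half-line, some $m_i$ is nonzero. Let $\nu$ be the first such index. Equation (9) gives $r^\nu\in\mathcal L$, so $\nu$ is the same on both sides by Step 1.

For $i\ne\nu$ we have $r^i\notin\mathcal L$, so (9) determines $(m_i,A_i,a_i)$ from the lower-order terms. Induction gives two consequences:

- Given $\ell$ and $r$, a solution of (9) of the form $F_i=m_ir^i$ is determined by $m_\nu$.
- The terms $F_i,A_i,a_i$ vanish unless $\nu$ divides $i$.

Now take the side that contains the interval of Definition 4, and put $w=F_\nu$. This function is analytic, non-constant and does not change sign. In particular, **$w$ is not a quotient of affine functions**. Write $F_{j\nu}=\mu_jw^j/j$, $U_j=A_{j\nu}/\nu$ and $b_j=a_{j\nu}/\nu$, with $\mu_1=1$. Then (9) reads
$$\mu_jw^j=U_j\ell'+b_j+\sum_{i=1}^{j-1}\mu_iU_{j-i}w^{i-1}w'.\tag{10}$$
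The first three equations are
$$w=U_1\ell'+b_1,\tag{11}$$
$$\mu_2w^2=U_2\ell'+b_2+U_1w',\tag{12}$$
$$\mu_3w^3=U_3\ell'+b_3+(U_2+\mu_2U_1w)w'.\tag{13}$$
Here $U_1\ne0$, because $w$ is non-constant.

**Step 3: the possible noise densities.** We show that, up to an additive constant in $\ell$,
$$(\ell,w)=(\beta y-P_0,\,-P_1)\quad\text{or}\quad(\ell,w)=(\beta y-\kappa\log P_0,\,-\kappa P_1/P_0),\tag{14}$$
where $P_0,P_1$ are polynomials of degree at most two and $\beta=0$, or both lie in the span of $1$ and $e^{\lambda y}$.

*Case A: $U_2$ is a multiple of $U_1$, and $U_1$ has a zero $y_1$.* By (11) and (12), $U_1w'$ is a polynomial in $w$. We claim that every $U_j$ is a multiple of $U_1$. If this holds below $j$, then (10) gives $U_j\ell'=R(w)$ for a polynomial $R$. Thus $U_j/U_1=R(w)/(w-b_1)$ wherever $w\ne b_1$.

If $U_j/U_1$ were non-constant, $w$ would be injective off a discrete set, hence strictly monotone. Then both $U_1$ and $U_1\ell'=w-b_1$ would change sign exactly at $y_1$, and $\ell'$ would not take both signs. This proves the claim.

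It follows that $\xi_s(s,y_1)=0$ for small $s$, and by analyticity on the whole half-line. There $f+e\sigma=y_1$ for a constant $e$, contrary to nonlinearity. So Case A does not occur.

*Case B: $U_2$ is a multiple of $U_1$, and $U_1$ is constant.* By (11) and (12), $w'$ is a polynomial of degree at most two in $w$. The non-constant solutions of such an equation on all of $\mathbb R$ are affine functions, which are excluded, and functions
$$a+a'e^{\lambda y}\qquad\text{or}\qquad\frac{a+a'e^{\lambda y}}{1+de^{\lambda y}},\quad d>0.$$
By (11), $\ell'$ has the same form. Integration gives (14), with $P_0=1+de^{\lambda y}$ in the second case.

*Case C: $U_1,U_2$ are linearly independent.* Use $z=U_2/U_1$ as the variable. Then $U_3/U_1$ is affine in $z$, and (12) becomes
$$(U_2'-U_1'z)\frac{dw}{dz}=\mu_2w^2-z(w-b_1)-b_2.\tag{15}$$
The left side equals $U_1w'$. Substituting this and (11) into (13) yields
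$$\delta w^3+\big(z^2+L_1(z)\big)w=b_1z^2+L_0(z),\qquad\delta=\mu_3-\mu_2^2,\tag{16}$$
with $L_0,L_1$ affine.

Suppose that $\delta\ne0$. Then $w$ is algebraic in $z$. Its complex branches satisfy (15) and (16) and are bounded near every finite point. There is no branching where $U_2'-U_1'z\ne0$: the first fractional exponent $\rho$ in a Puiseux expansion would give an unmatched term of exponent $\rho-1$ in (15). There is none at infinity either, because the cubic equation for $\omega=w/z$ reduces there to $\delta\omega^3+\omega=0$, which has simple roots.

This leaves at most one branch point on the Riemann sphere. Its complement is simply connected, so $w$ is single-valued. Thus $w$ is entire and $O(z)$, hence affine in $z$. This makes $w$ a quotient of affine functions of $y$, a contradiction.

So $\delta=0$. Equations (16) and (11) then give
$$w=b_1+U_1M/P,\qquad \ell'=M/P,$$
where $M$ is affine in $y$ and $P$ is a polynomial of degree at most two. The fraction $(b_1P+U_1M)/P$ is in lowest terms, since otherwise $w$ would be a quotient of affine functions. Hence $P$ has no real zero.

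If $P$ is constant, we obtain the first form in (14). Otherwise we may take $P$ to be a positive quadratic. At either of its complex roots, $w$ has a simple pole with residue $R\neq0$. The double poles in (12) give $\mu_2R^2=-U_1R$, where $U_1\neq0$ at this non-real point. So $\mu_2\ne0$, and $\ell'$ has residue $R/U_1=-1/\mu_2$ at both roots. Therefore $\ell'=-P'/(\mu_2P)$, which is the second form in (14).

Integrability of $e^\ell$ forces $\kappa>0$ in the second form. The four resulting families of densities are the Gaussian, Student $t$, log-gamma and logit-beta families. So $E$ is exceptional.

**Step 4: the joint density.** Let $\Psi(t)=t$ or $\kappa\log t$ according to (14), and consider
$$\widetilde F(s,y)=\beta y-\Psi\big(P_0(y)+cs^\nu P_1(y)\big).$$
Take $c=1$ on the side analyzed above. On the other side, choose $c$ so that $F_\nu=cw$ there. Up to a constant, $\widetilde F-\ell$ is a power series in $s^\nu w$ that begins with $cs^\nu w$.

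For small $s$, the function $\widetilde F$ has the form (3), with the same $\ell$ and with $u,f,\sigma$ analytic in $s$. To see this, complete the square in the quadratic case, and translate $y$ in the exponential case. Its coefficients therefore solve (9). By the uniqueness in Step 2, $F-\widetilde F$ is constant for small $s$. The identity extends to the whole half-line by analyticity, applied to $e^{-F/\kappa}$ in the logarithmic case. Integrability in $x$ on both half-lines gives $cP_1>0$ a.e. on each side.

This proves (2). By Fact 1, the slice is a fold with $\rho=(c_+/c_-)^{1/\nu}$.

Conversely, a density of the form (2) satisfies (4) with $g=x_0$ and with $\tau=P_1^{-1/\nu}$ or $\tau=(P_0/P_1)^{1/\nu}$. It therefore has a backward HNM. ∎

## Appendix B. Identifiable multivariate HNM

We first locate a node that the competing model places after some of its children. This adapts the conditioning idea of Peters et al. (2014) to competitors without regularity.

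**Lemma 4.** *Suppose that a regular HNM whose edges are all active is not identifiable. Then there are a set $S$ closed under taking parents in $\mathcal G$ and a node $t\in S$ with the following property. The node $t$ has children $n_1,\dots,n_d$ in $S$, where $d\ge1$, listed in a topological order of $\mathcal G$. Put $R=S\setminus\{t\}$ and*
$$H_0=\log p(x_t\mid x_{\pi_t}),\qquad H_j=H_{j-1}+\log p(x_{n_j}\mid x_{\pi_{n_j}}).$$
*There are a probability density $e^m$ and functions $v$, $g$ and $\tau>0$ such that, for a.e. $x_R$,*
$$H_d=v(x_R)+m\Big(\frac{x_t-g(x_R)}{\tau(x_R)}\Big)\quad\text{for a.e. }x_t.\tag{17}$$

*Proof.* Take a competing HNM whose DAG $\mathcal G'$ omits an edge $j\to n$ of $\mathcal G$, and fix a topological order of $\mathcal G'$. Suppose that it is also a topological order of $\mathcal G$. The conditional law of $X_n$ given its predecessors does not depend on $x_j$, by the competing model. It determines $(f_n,\sigma_n)$, by Fact 1. Since the joint density is positive, $j\to n$ would not be active. So the order is not topological for $\mathcal G$.

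Delete nodes from the end of the order as long as the last node has no $\mathcal G$-child among the remaining nodes. The process stops at a set $S$ whose last node $t$ has such a child. The set $S$ is closed under taking parents in both graphs. In the competing model, $X_t=g(X_R)+\tau(X_R)E_t'$ with $E_t'$ independent of $X_R$. In the true model, the conditional density of $X_t$ given $X_R$ is proportional to $e^{H_d}$. Hence $E_t'$ has an a.e. positive density $e^m$, and (17) follows. ∎

By the ordering of the children, neither $H_{j-1}$ nor the slice of $t\to n_j$ depends on $x_{n_j}$.

**Proof of Theorem 1.** Every edge is active by condition 2. Suppose that the model is not identifiable, and apply Lemma 4. Put $x=x_t$ and $y=x_{n_d}$. By Fubini's theorem, we can fix the other coordinates so that (17) holds for a.e. $y$ and the slice of $t\to n_d$ satisfies conditions 1–3.

Then $F=H_d$ has the form (3), with the locally bounded function $u=H_{d-1}-\log\sigma$, and it satisfies (4). By Appendix A, the slice is a fold and $E_{n_d}$ is exceptional. This contradicts condition 3. ∎

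**Proof of Theorem 2.** Suppose that the model is not identifiable, and apply Lemma 4. All breaks below are taken in the variable $x=x_t$. For a.e. $x_R$, each $H_j$ is piecewise $C^k$. By (17), so is $m$.

**Step 1: $m$ has at most one break.** Put $y=x_{n_d}$. Fix the other coordinates of $x_R$ so that (17) holds for a.e. $y$, all slices of the edges $t\to n_j$ are piecewise $C^k$, and the slice $\theta$ of $t\to n_d$ is non-constant. The breaks of $H_d(\cdot,y)$ lie in the countable set $\Sigma$ of breaks of $H_{d-1}$ and $\theta$. This set does not depend on $y$.

If $m$ had two breaks, $(g,\tau)$ would take only countably many values as $y$ ranges outside a null set. For $x,x'\notin\Sigma$, the same would hold for the $C^1$ function $y\mapsto H_d(x,y)-H_d(x',y)$. Its derivative vanishes at every non-isolated point of a level set, hence a.e., so the function is constant. Fact 1 would then make $\theta$ constant, a contradiction.

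**Step 2: the jumps have one sign.** The edge $t\to n_1$ belongs to the transitive reduction, because any longer path would lie in $S$ and begin with an earlier child of $t$. By condition 3, there is a least integer $\nu\le k$ such that some edge $t\to n_j$ has a non-null set of slices with a break of order $\nu$. For a.e. $x_R$, none of these slices has a break of lower order.

By Step 1, there is a sign $\varepsilon\in\{-1,1\}$ with $\varepsilon[m]_\nu\ge0$ at every point. Since $\tau>0$, equation (17) gives the following statement for $j=d$:
$$\text{for a.e. }x_R,\qquad\varepsilon[H_j]_\nu(x_0)\ge0\quad\text{at every }x_0.\tag{18}$$

**Step 3: integrating out a child.** Assume (18) for some $j\ge1$, and put $y=x_{n_j}$. Fix the other coordinates outside a null set, and fix any $x_0$. Let $\theta=(f,\log\sigma)$ be the slice of $t\to n_j$, and let $a=[H_{j-1}]_\nu(x_0)$. Neither depends on $y$. We claim that
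$$\varepsilon a\ge0,\qquad\text{and}\qquad a=0\ \Longrightarrow\ [\theta]_\nu(x_0)=0.\tag{19}$$

If $\nu=0$, let $q^\pm(y)$ be the conditional densities of the child that correspond to $\theta^\pm(x_0)$. Then (18) says that $\varepsilon(e^aq^+-q^-)\ge0$. Integrating in $y$ gives $\varepsilon a\ge0$. If $a=0$, then $q^+=q^-$, and Fact 1 gives (19).

If $\nu\ge1$, let $q(y)$ be the conditional density of the child at $x_0$. The derivatives of $\theta^+$ and $\theta^-$ agree at $x_0$ below order $\nu$, so the chain rule gives
$$[H_j]_\nu(x_0)=a-\frac{(Uq)'(y)}{q(y)},\qquad U(y)=[f]_\nu(x_0)+[\log\sigma]_\nu(x_0)\,\big(y-f(x_0)\big).$$
Thus $\varepsilon\big(aq-(Uq)'\big)\ge0$. Since $q$ is integrable, $Uq$ tends to zero along some sequence tending to $-\infty$ and along some sequence tending to $+\infty$. Integrating between these sequences gives $\varepsilon a\ge0$. If $a=0$, then $Uq$ is monotone with limit zero at both ends, so $U=0$. This proves (19).

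The first half of (19) carries (18) from $j$ to $j-1$. Hence (19) holds for all $j=1,\dots,d$. Now $H_0$ is $C^k$ in $x_t$, so $[H_0]_\nu=0$. By the second half of (19), almost no slice of $t\to n_1$ has a break of order $\nu$, and therefore $[H_1]_\nu=0$. Repeating this for $j=2,\dots,d$ contradicts the choice of $\nu$. ∎

## Appendix C. Limitations

The theorems concern the population distribution. They do not imply that a Gaussian likelihood recovers the graph under non-Gaussian noise, and they give no sample complexity. They require noise densities that are positive on all of $\mathbb R$, and they do not cover models in which an edge of the transitive reduction has no break. Proposition 1 is an exact characterization within its class of pairs. The multivariate conditions are sufficient, and the examples show that they cannot simply be omitted, but a model that violates them may still be identifiable.
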